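# Randomized Total Variation Policy Optimization Converges with Uncorrected Replay in Finite-Horizon Cooperative Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Experience replay is widely considered incompatible with independent learning. Stored transitions reflect the old policies of teammates, and a fully decentralized agent cannot correct for them. We prove that no correction is needed in tabular, fully observed, finite-horizon cooperative Markov games. Each of $N$ agents fits a critic to all of its past transitions. It then applies total variation policy optimization, with a coefficient privately redrawn from $[\omega,2\omega]$ after each change of action. Suppose returns lie in $[0,1]$, the horizon is $H$, and the exploration rate is a positive constant at most $\omega^2/(2000N^2H)$. Then the joint policy almost surely changes only finitely often, and its limit leaves no agent a one-step advantage above $3\omega$ at any reachable state. Neither genericity nor ergodicity is assumed. Three counterexamples delimit the result. Convergence can fail without the penalty. From suitable initial data, it can also fail with a growing first-in-first-out buffer, and with stationary policies in discounted games.

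## 1 Introduction

In fully decentralized cooperative multi-agent reinforcement learning (MARL), an agent observes the state, its own action and the common reward. It sees neither the actions nor the policies of its teammates. Anonymous (n.d.) proposed $f$-divergence policy optimization for this setting and singled out its total variation instance, TVPO. Their analysis uses the exact critic of the current joint policy, and they list the need for on-policy updates as a limitation.

The natural remedy is experience replay, but it introduces two errors. The data are *stale*, because teammates have changed their policies. They are also *confounded*: an agent used different actions in different periods, so its estimates compare those actions against different teammate behavior. Foerster et al. (2017) identified replay as a central obstacle to independent learning. Their remedies use the teammates' action probabilities or label each sample with its stage of training.

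We show that TVPO, with a randomized coefficient and a small exploration rate, converges with an uncorrected buffer that is never emptied. This holds in every tabular, fully observed, finite-horizon cooperative game (Theorem 4.5). Agents update simultaneously after every episode, and no agent ever postpones an estimated gain larger than $2\omega$. For each game, the limit is an exact equilibrium when $\omega$ is small enough.

The proof uses a structural property of cumulative averages: the estimate of the action in use absorbs new data at least as fast as every other estimate. Evicting old data destroys this property, and we construct a one-step game in which eviction sustains a cycle (Theorem 5.2). We also show that the theorem does not extend to $\omega=0$ (Proposition 5.1) or to stationary policies in discounted games (Theorem 5.3). The two cycling constructions start from prescribed warm-up data.

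## 2 Related Work

**Replay in MARL.** Foerster et al. (2017) and Omidshafiei et al. (2017) stabilize replay empirically. Distributed Q-learning (Lauer & Riedmiller, 2000) and I2Q (Jiang & Lu, 2022) avoid dependence on teammates' behavior through optimistic targets, with exact guarantees in deterministic environments. Best possible Q-learning (Jiang & Lu, 2023) treats stochastic environments by maximizing over the transition laws that teammates can induce. ***Our critic is the ordinary least-squares fit to a single buffer, and transitions may be stochastic.***

**Fully Decentralized Learning.** Standard convergence proofs keep the critic current. They use turn-taking (Song et al., 2022), synchronized phases (Arslan & Yüksel, 2017), or a critic that runs faster than the actor (Maheshwari et al., 2022). The closest result is that of Yongacoglu et al. (2023). They remove synchronization by combining long phases and inertia with constant learning rates that discard outdated data, and obtain a high-probability guarantee in weakly acyclic discounted games. ***We know of no earlier convergence theorem for all finite-horizon cooperative games in which the critics average the entire uncorrected history.***

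**Learning in Games.** Fictitious play uses the whole history and converges under common payoffs (Monderer & Shapley, 1996). Variants add inertia (Marden et al., 2009) or states (Baudin & Laraki, 2022). These methods evaluate all actions against the same history, which requires observing other players or counterfactual payoffs. Leslie & Collins (2005) equalize learning rates by importance weighting. Banchio & Mantegazza (2022) show that unequal rates can sustain non-equilibrium play in the prisoner's dilemma. Our Corollary 4.3 is an unequal-rate counterpart of the improvement principle of Monderer & Sela (1997). Deducing convergence from a positive-probability improvement path follows Young (1993).

## 3 Preliminaries

**Cooperative Markov Game.** There are $N$ agents with finite action sets $A_i$. The finite state space has $H$ layers. An episode starts from a fixed distribution on the first layer and advances one layer per step. The joint law of the reward and next state depends on the state and joint action. Rewards in layer $h$ lie in $[0,\bar r_h]$, where $\sum_h\bar r_h\le1$. This includes truncated discounted games with time-indexed policies.

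We write $V^\pi$ and $Q^\pi$ for the value functions of a deterministic joint policy $\pi$. A state is *reachable* if some joint policy visits it with positive probability.

**Replay Critic.** In episode $t$, agent $i$ holds a deterministic policy $\pi^i_t$. At each step it independently plays a uniform action with probability $\varepsilon\in(0,1)$ and otherwise follows $\pi^i_t$. Before episode $t$, it computes by backward recursion

$$
Q^i_t(s,a)=\frac{\sum_{k\in\mathcal D^i_t(s,a)}k^{\kappa_i}\big[r_k+Q^i_t\big(s'_k,\pi^i_{t-1}(s'_k)\big)\big]}{\sum_{k\in\mathcal D^i_t(s,a)}k^{\kappa_i}}. \tag{1}
$$

Here $\mathcal D^i_t(s,a)$ is the set of episodes $k<t$ in which the agent played $a$ at $s$, and $r_k,s'_k$ are the resulting reward and state. Empty averages and terminal values are zero. Each agent may choose its own exponent $\kappa_i\ge0$. Uniform replay is the case $\kappa_i=0$.

**Total Variation Update.** At each state, TVPO maximizes

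$$\sum_a p(a)Q^i_t(s,a)-\theta^i(s)\,D_{\rm TV}\big(p\,\|\,\pi^i_{t-1}(s)\big)$$

over distributions $p$. The old policy is a point mass, so this objective is linear in $p$. A maximizer is therefore obtained by switching to a maximizing action of $Q^i_t(s,\cdot)$ if

$$
\max_aQ^i_t(s,a)-Q^i_t\big(s,\pi^i_{t-1}(s)\big)>\theta^i(s), \tag{2}
$$

and keeping the old action otherwise. We call the left side of (2) the *observed gap*.

*Replay TVPO* consists of (1) and (2), with $\theta^i(s)$ drawn independently and uniformly from $[\omega,2\omega]$ at the start and after each switch of agent $i$ at $s$. We allow an optional finite *warm-up*, during which the policies $\pi_t$ follow any prescribed schedule.

## 4 Independent Policy Optimization with Replay

We first analyze the critic at one state and then state the convergence theorem. Appendix A contains the proofs.

### 4.1 Properties of the Replay Critic

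Fix a reachable state $s$ and a function $\phi$ from joint actions to $[0,1]$. Write $\pi_k$ for the joint action $\pi_k(s)$. Let $w^i_k=k^{\kappa_i}$ if episode $k$ visits $s$, and $w^i_k=0$ otherwise. Put $p^i_k(a)=\varepsilon/|A_i|+(1-\varepsilon)\mathbf 1\{\pi^i_k=a\}$ and

$$
W^i_t=\sum_{k<t}w^i_k,\qquad n^i_t(a)=\sum_{k<t}w^i_kp^i_k(a),\qquad q^i_t(a)=\frac{\sum_{k<t}w^i_kp^i_k(a)\,\phi(a,\pi^{-i}_k)}{n^i_t(a)}. \tag{3}
$$

The *ideal critic* $q$ removes sampling noise but retains staleness and confounding. We use it only after the first visit to $s$.

**Lemma 4.1.** *There is a deterministic $\mu>0$ such that, almost surely, the following hold.*

*(a) For all $i$ and all large $t$, $\mu t^{1+\kappa_i}\le W^i_t\le t^{1+\kappa_i}$.*

*(b) If the policies in all later layers eventually equal $\pi$, and $\phi=Q^\pi(s,\cdot)$, then $\limsup_t|Q^i_t(s,a)-q^i_t(a)|\le NH\varepsilon$.*

The error $q^i_t(a)-\phi(a,\pi^{-i}_t)$ need not be small. We control instead the nonnegative *excess*

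$$
\Gamma^i_t=\max_aq^i_t(a)-\min\{q^i_t(\pi^i_t),\ \phi(\pi_t)\}.
$$

For a nonempty set $F$ of agents, let $\Gamma^F_t=\max_{i\in F}\Gamma^i_t$.

**Lemma 4.2.** *Suppose $\pi_k=\pi_u$ for $u\le k<t$. For every agent $i$ and action $b$, there is $\lambda\in[0,1]$ such that*

$$
q^i_t(b)-\min\{q^i_t(\pi^i_u),\phi(\pi_u)\}\le\lambda\Gamma^i_u+(1-\lambda)\big[\phi(b,\pi^{-i}_u)-\phi(\pi_u)\big].
$$

Thus an estimated gain that exceeds the earlier excess is a real gain, however old the data are.

**Corollary 4.3.** *Suppose in addition that exactly one agent $i$ switches at time $t$, from $a$ to $b$, that $i\in F$, and that $q^i_t(b)-q^i_t(a)>\Gamma^F_u$. Then*

$$
\phi(\pi_t)-\phi(\pi_u)\ge q^i_t(b)-q^i_t(a),\qquad \Gamma^F_t\le\max_{j\in F}\Big[\max_cq^j_t(c)-q^j_t(\pi^j_u)\Big].
$$

The second inequality lets us apply the corollary repeatedly. The next lemma provides a starting point from any history.

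**Lemma 4.4.** *Let $0<\sigma\le1$ and $\varepsilon\le\sigma^2/20$. There is a deterministic $C$ such that, almost surely, the following holds for all large $T$, all $F$ and all $\Lambda\ge0$. If*

$$\max_aq^i_t(a)-q^i_t(\pi^i_t)\le\Lambda\qquad\text{for all }i\in F,\ t\in[T,CT],$$

*then $\Gamma^F_t\le\Lambda+\sigma$ for some $t\in[T,CT]$.*

### 4.2 Convergence of Replay TVPO

**Theorem 4.5.** *Consider any finite-horizon cooperative game of Section 3. Let $0<\omega\le1$ and*

$$0<\varepsilon\le\frac{\omega^2}{2000N^2H}.$$

*For any initial policies, warm-up and exponents $\kappa_i\ge0$, replay TVPO almost surely changes the joint policy only finitely often. The final policy $\pi$ satisfies*

$$
Q^\pi\big(s,a,\pi^{-i}(s)\big)-V^\pi(s)\le3\omega \tag{4}
$$

*for every reachable state $s$, agent $i$ and action $a$.*

*Consequently, no unilateral change of policy gains more than $3H\omega$ from any reachable state. If $3\omega$ is smaller than every positive one-step advantage of every deterministic joint policy, then $\pi$ is an exact Markov perfect equilibrium on the reachable states.*

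**Remark.** The condition on $\varepsilon$ does not involve the numbers of states and actions, the transition probabilities or any payoff gap. The guarantee covers states that are visited only through exploration, and payoff ties are allowed.

## 5 Counterexamples

Each result below changes the setting of Theorem 4.5 and loses convergence. Appendix B contains the proofs.

### 5.1 Removing the Penalty

**Proposition 5.1.** *There is a cooperative game with two agents, two actions and $H=2$ in which, for $\omega=0$ and every $\varepsilon\in(0,1)$, the joint policy almost surely changes infinitely often.*

### 5.2 Evicting Old Data

Suppose (1) is replaced by the unweighted average over the last $\lceil B_t\rceil$ episodes. We let the capacity $B_t$ grow, so that sampling noise vanishes.

**Theorem 5.2.** *There are a constant $c>0$ and a cooperative game with four agents, three actions and $H=1$ with the following property. Let $0<\omega\le c$, $0<\varepsilon\le c\omega$, $0\le B_{t+1}-B_t\le c$ and $B_t/\log t\to\infty$. For every $p<1$, there is a warm-up after which, with probability at least $p$, the joint policy cycles forever and at every time some agent can gain $1/3$ by deviating.*

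When $\varepsilon$ also satisfies Theorem 4.5, the same agents converge from the same warm-up if they keep all their data.

### 5.3 Stationary Policies in Discounted Games

In a discounted game, (1) becomes a linear system with the continuation value multiplied by $\gamma$. We take $\kappa_i=0$ and give the agents one transition from every state in every round, so coverage is not the obstacle.

**Theorem 5.3.** *Fix $\gamma\in(0,1)$. Let $D$ be a sufficiently large integer, $\omega=D^{-2}$ and $0<\varepsilon\le\omega^2$. There is a three-agent cooperative game with rewards in $[0,1]$ with the following property. For every $p<1$, there is a warm-up after which, with probability at least $p$, every nonterminal state has $V^{\pi_t}(s)=0$ infinitely often and $V^{\pi_t}(s)=1$ infinitely often.*

## 6 Conclusion and Limitations

In tabular finite-horizon cooperative games with small exploration, a randomized total variation penalty lets independent learners reuse their entire history without correction. Ordered eviction can destroy this guarantee, and so can bootstrapping around cycles of states.

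The convergence theorem gives no rate, and the equilibrium it reaches may be suboptimal. It requires a commonly observed state and tabular critics. We do not know whether a fixed positive coefficient would suffice. Theorems 5.2 and 5.3 use prescribed warm-ups and do not show that cycling is typical.

## References

Anonymous. $f$-Divergence policy optimization in fully decentralized cooperative MARL. Manuscript under review, n.d.

G. Arslan and S. Yüksel. Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 2017.

M. Banchio and G. Mantegazza. Artificial intelligence and spontaneous collusion. arXiv:2202.05946, 2022.

L. Baudin and R. Laraki. Fictitious play and best-response dynamics in identical interest and zero-sum stochastic games. *ICML*, 2022.

J. Foerster, N. Nardelli, G. Farquhar, T. Afouras, P. Torr, P. Kohli, and S. Whiteson. Stabilising experience replay for deep multi-agent reinforcement learning. *ICML*, 2017.

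J. Jiang and Z. Lu. I2Q: A fully decentralized Q-learning algorithm. *NeurIPS*, 2022.

J. Jiang and Z. Lu. Best possible Q-learning. arXiv:2302.01188, 2023.

M. Lauer and M. Riedmiller. An algorithm for distributed reinforcement learning in cooperative multi-agent systems. *ICML*, 2000.

D. Leslie and E. Collins. Individual Q-learning in normal form games. *SIAM Journal on Control and Optimization*, 2005.

C. Maheshwari, M. Wu, D. Pai, and S. Sastry. Independent and decentralized learning in Markov potential games. arXiv:2205.14590, 2022.

J. Marden, G. Arslan, and J. Shamma. Joint strategy fictitious play with inertia for potential games. *IEEE Transactions on Automatic Control*, 2009.

D. Monderer and A. Sela. Fictitious play and no-cycling conditions. Working paper, 1997.

D. Monderer and L. Shapley. Fictitious play property for games with identical interests. *Journal of Economic Theory*, 1996.

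S. Omidshafiei, J. Pazis, C. Amato, J. How, and J. Vian. Deep decentralized multi-task multi-agent reinforcement learning under partial observability. *ICML*, 2017.

Z. Song, S. Mei, and Y. Bai. When can we learn general-sum Markov games with a large number of players sample-efficiently? *ICLR*, 2022.

B. Yongacoglu, G. Arslan, and S. Yüksel. Unsynchronized decentralized Q-learning: Two timescale analysis by persistence. arXiv:2308.03239, 2023.

H. P. Young. The evolution of conventions. *Econometrica*, 1993.

# Appendices

## A Proofs

### A.1 Proof of Lemma 4.1

For bounded martingale differences $\xi_k$, the series $\sum_k\xi_k/k$ converges almost surely. Kronecker's lemma then gives

$$\sum_{k<t}k^{\kappa_i}\xi_k=o(t^{1+\kappa_i}). \tag{5}$$

Every joint action has probability at least $\prod_i(\varepsilon/|A_i|)$ at every step. Hence each episode visits $s$ with conditional probability at least a fixed positive constant, and (5) gives (a).

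Fix a deterministic $\pi$. Define $U^i(s,a,\mathbf b)$ as the expected return from $s$ under the following play. Agent $i$ plays $a$ and then follows $\pi^i$ without exploring. Its teammates explore around $\mathbf b$ at $s$ and around $\pi^{-i}$ afterwards. A union bound over their exploration events gives

$$|U^i(s,a,\mathbf b)-Q^\pi(s,a,\mathbf b)|\le NH\varepsilon.$$

We claim that, when the later layers settle on $\pi$, the critic $Q^i_t(s,a)$ differs by $o(1)$ from the average (3) with $U^i(s,\cdot)$ in place of $\phi$. We use backward induction on layers. At a reachable successor $s'$ the policy is eventually constant, so the claim there gives

$$Q^i_t(s',\pi^i(s'))\to U^i(s',\pi^i(s'),\pi^{-i}(s')).$$

Substituting these limits into (1) changes it by $o(1)$. Now apply (5) to its numerator and denominator, conditioning in each episode on the history up to the arrival in the layer of $s$. By (a), the denominator has order $t^{1+\kappa_i}$. This proves the claim. There are finitely many $\pi$, so (b) follows. ∎

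### A.2 Proof of Lemma 4.2

Drop the index $i$. Put $a=\pi^i_u$, $p^-=\varepsilon/|A_i|$, $p^+=1-\varepsilon+p^-$ and $\lambda_b=n_u(b)/n_t(b)$. Then

$$q_t(b)=\lambda_bq_u(b)+(1-\lambda_b)\phi(b,\pi^{-i}_u).$$

Every action satisfies $p^-W_u\le n_u(b)\le p^+W_u$. Between $u$ and $t$, action $a$ gains weight $p^+(W_t-W_u)$ and every other action gains $p^-(W_t-W_u)$. Hence

$$\lambda_a\le W_u/W_t\le\lambda_b\qquad(b\ne a).$$

Let $y=\min\{q_u(a),\phi(\pi_u)\}$. For every $b$ we have $\lambda_a\le\lambda_b$, and $y\le\phi(\pi_u)$. So both $q_t(a)$ and $\phi(\pi_u)$ are at least $\lambda_by+(1-\lambda_b)\phi(\pi_u)$. Subtract this from the expression for $q_t(b)$ and use $q_u(b)-y\le\Gamma^i_u$. ∎

### A.3 Proof of Corollary 4.3

By Lemma 4.2, $q^i_t(b)-q^i_t(a)$ is at most a convex combination of $\Gamma^F_u$ and $\phi(\pi_t)-\phi(\pi_u)$. It exceeds the first term, so it is at most the second.

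For $j\in F$, Lemma 4.2 applied to the action $\pi^j_u$ gives

$$q^j_t(\pi^j_u)\le\phi(\pi_u)+\Gamma^F_u\le\phi(\pi_t).$$

Also $q^j_t(\pi^j_u)\le q^j_t(\pi^j_t)$. The minimum in the definition of $\Gamma^j_t$ is therefore at least $q^j_t(\pi^j_u)$. ∎

### A.4 Proof of Lemma 4.4

Let $M_t=\max_{i\in F,a}q^i_t(a)$. If the conclusion fails, then

$$\phi(\pi_t)<M_t-\Lambda-\sigma\qquad\text{throughout }[T,CT]. \tag{6}$$

Take $T_0\in[T,CT]$ and let $\bar M$ be the maximum of $M_t$ on $[T_0,CT]$. By Lemma 4.1(a), there are a deterministic $C_0$ and times $T_0\le T_1\le T_2\le C_0T_0$ such that, for every $i$,

$$W^i_{T_0}\le\frac{\varepsilon}{|A_i|}W^i_{T_1},\qquad W^i_{T_1}\le\tfrac12W^i_{T_2}.$$

We show that $M_t\le\bar M-\sigma/4$ on $[T_2,CT]$. Taking $C=C_0^{\lceil4/\sigma\rceil+1}$ and iterating then contradicts $0\le M_t\le1$.

Fix $t\in[T_2,CT]$ and $i\in F$. Drop the index $i$ and write $A=|A_i|$. Split each weight in (3) into an *exploration part* $w_k\varepsilon/A$ and a *policy part* $(1-\varepsilon)w_k\mathbf 1\{\pi^i_k=a\}$. By (6), policy parts from time $T_0$ onward carry values below $\bar M-\Lambda-\sigma$, which is therefore positive. At any time $u\in[T_1,t]$, all other parts have total weight at most $2\varepsilon W_t/A$. Thus

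$$q_u(a)\le\bar M-\Lambda-\sigma+\frac{2\varepsilon W_t}{A\,n_u(a)}. \tag{7}$$

Call $u\in[T_1,t)$ *heavy* if $n_u(\pi^i_u)\ge4\varepsilon W_t/(A\sigma)$. At a heavy time, (7) and the hypothesis give $\max_aq_u(a)\le\bar M-\sigma/2$.

Episode $u$ increases $n(\pi^i_u)$ by at least $(1-\varepsilon)w_u$. Summing over actions, the times that are not heavy have total weight at most

$$\frac{4\varepsilon W_t/\sigma+At^{\kappa_i}}{1-\varepsilon}.$$

For large $t$, this quantity plus $t^{\kappa_i}$ is at most $5\varepsilon W_t/\sigma\le\sigma W_t/4$. Since $W_t-W_{T_1}\ge W_t/2$, a heavy time exists, and the last one, $u$, satisfies $W_t-W_u\le\sigma W_t/4$.

Policy parts added from $u$ onward carry values below $\bar M-\sigma/2$. Exploration parts added from $u$ onward make up at most a fraction $(W_t-W_u)/W_t\le\sigma/4$ of $n_t(a)$. Hence $q_t(a)\le\bar M-\sigma/4$ for every $a$. ∎

### A.5 Proof of Theorem 4.5

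Unreachable states receive no data, so their actions never change. For reachable states we use backward induction on layers. Fix $s$ and assume that the later layers almost surely settle. Their limit determines $\phi$ as in Lemma 4.1(b), and there are finitely many possible $\phi$. We fix one and show that, on the event that it is the correct one, there are almost surely finitely many switches at $s$.

Set

$$m=\lceil1/\omega\rceil,\qquad K=10Nm,\qquad\zeta=\omega/K,\qquad\sigma=m\zeta=\frac{\omega}{10N}.$$

The hypothesis gives $\varepsilon\le\sigma^2/20$ and $NH\varepsilon\le\zeta/100$. By Lemma 4.1, from some finite random time onward,

$$|Q^i_t(s,a)-q^i_t(a)|\le\frac\zeta6,\qquad|q^i_{t+1}(a)-q^i_t(a)|\le\frac{|A_i|}{\varepsilon\mu t}\le\frac\zeta6. \tag{8}$$

Call $T$ *late* if (8) and Lemma 4.4 hold from $T$ onward.

Between consecutive late switches of an agent, some difference $q(b)-q(a)$ grows by at least $\omega-2\zeta/3\ge\omega/2$. By (8), there is therefore a deterministic bound $B$ on the number of switches in any late interval $[T,CT]$.

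**Step 1: revealing coefficients gradually.** Write each coefficient at $s$ as $\omega+\zeta(J+Z)$, with $J$ uniform on $\{0,\dots,K-1\}$ and $Z$ independent and uniform on $[0,1)$. Reveal $Z$ at once and generate $J$ by coins. Coin $j$ is tossed when the observed gap first exceeds $\omega+\zeta(j+Z)$, provided all earlier coins said *continue*. It says *stop* with probability $1/(K-j)$, and the agent then switches.

This construction has the same law as replay TVPO. For $j<K-1$, each outcome has probability at least $1/K$. We toss the coins of one update in agent order, and let $\mathcal F_T$ contain everything revealed before update $T$.

**Step 2: a favorable sequence of outcomes.** Starting at time $T$, maintain a counter $\ell$, initially zero and capped at $K-1$. Put $L=\omega+\zeta\ell$. Let $F$ be the set of agents that have switched since $T$. For these agents, we *prescribe* that coin $j$ says stop exactly when $j\ge\ell$. The coins of other agents are unrestricted.

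A new *round* begins after each update in which $F$ grows. A round has two stages.

- *Search.* Keep $\ell$ fixed until $\Gamma^F_t\le L+2\zeta+\sigma$. Then increase $\ell$ by $m+3$.
- *Climb.* Immediately after each switch by an agent of $F$, increase $\ell$ by $3$.

The prescriptions depend only on $\phi$ and on what has been revealed. They are part of the analysis, not of the algorithm.

Let $R=KN(B+m+2N)$. Let $E_T$ be the event that the first $R$ prescribed coins, or all of them if there are fewer, obey their prescriptions. Then $\Pr(E_T\mid\mathcal F_T)\ge K^{-R}$. Hence, for each $n$, the event $\bigcup_{T\ge n}E_T$ has conditional probability at least $K^{-R}$ given every $\mathcal F_t$ with $t\ge n$. By Lévy's zero–one law it has probability one. Thus $E_T$ almost surely occurs for infinitely many $T$, and in particular for a late $T$.

**Step 3: favorable outcomes end the switching.** Take such a $T$. While prescriptions are obeyed, an agent of $F$ leaves every update with observed gap at most $L+\zeta$. Together with (8), this gives two facts.

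1. At the start of each update, its observed gap and its ideal gap $\max_aq^i_t(a)-q^i_t(\pi^i_{t-1})$ are at most $L+2\zeta$. The ideal gap after the update satisfies the same bound.
2. If it switches from $a$ to $b$, then $q^i_t(b)-q^i_t(a)>L-\zeta$.

By fact 1 and Lemma 4.4, a search begun at time $T'$ ends by $CT'$, unless the round ends sooner. It contains at most $B$ switches. After the increase of $\ell$, we have $\Gamma^F\le L-\zeta$.

Consider the next update containing a switch, and suppose $F$ does not grow in it. The first switch raises $L$ by $3\zeta$, so by fact 1 no second agent switches. By fact 2, Corollary 4.3 applies. It shows that $\phi$ increases by more than $L-\zeta\ge\omega$ and that $\Gamma^F\le L+2\zeta$, where $L$ is the old level. So $\Gamma^F\le L-\zeta$ holds again at the new level, and the argument repeats.

Since $\phi\in[0,1]$, a climb contains fewer than $m$ such updates. The update that ends the round contains at most one further switch by an agent of $F$.

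There are at most $N$ rounds, and each raises $\ell$ by at most $4m+3\le7m$. The cap is therefore never reached. There are fewer than $N(B+m+2N)$ switches in total, and each creates at most $K$ prescribed coins. The allowance $R$ is thus never exhausted, and these bounds hold for all future time. This completes the induction.

**Step 4: the limit.** Once the policy equals $\pi$ forever, $q^i_t(a)\to Q^\pi(s,a,\pi^{-i}(s))$, and all observed gaps are at most $2\omega$. Lemma 4.1(b) bounds the true advantage by $2\omega+2NH\varepsilon\le3\omega$, which is (4). The gain from a unilateral change of policy is the expected sum of at most $H$ such advantages, all at reachable states. The final assertion follows from (4). ∎

## B Proofs of the Counterexamples

### B.1 Proof of Proposition 5.1

At the initial state the reward is zero. The game moves to $s_1$ if the two actions agree and to $s_2$ otherwise. At $s_i$, the reward is one if agent $i$ plays its first action and zero otherwise.

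Suppose the policy becomes constant. By the proof of Lemma 4.1, the critics converge to $U^i$. Since $\omega=0$, each final action maximizes this limit. Agent $i$ therefore plays its first action at $s_i$. It values $s_i$ at $1$ and the other state at $1-\varepsilon/2$.

At the initial state, each teammate plays its policy action with probability $1-\varepsilon/2>1/2$. Hence agent 1 strictly prefers to agree and agent 2 strictly prefers to disagree. No joint action satisfies both. ∎

### B.2 Proof of Theorem 5.2

**The game.** Actions lie in $\mathbb Z_3$. Let $e_k$ be the unit vector of agent $k$, with indices taken modulo four. Put $\mathbf c_0=0$ and $\mathbf c_k=\mathbf c_{k-1}+e_k$, which defines a cycle of length twelve. The reward is $(v+4)/6$, where, for all $k$,

$$v(\mathbf c_k)=0,\qquad v(\mathbf c_k+e_{k+2})=2,\qquad v(\mathbf c_k+e_{k+3})=-1,$$

and $v=-4$ elsewhere. The three families are disjoint. At every $\mathbf c_k$, some agent can gain $1/3$.

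The map $(x_1,x_2,x_3,x_4)\mapsto(x_4+1,x_1,x_2,x_3)$ preserves $v$ and sends $\mathbf c_k$ to $\mathbf c_{k+1}$. At $\mathbf c_0$, adding $e_1,\dots,e_4$ gives the values $0,2,-1,-4$, and subtracting them gives $-4,-4,2,0$.

Call the time spent at one $\mathbf c_k$ a *phase*. The *age* of an action is the number of phases since its agent last adopted it. Its payoff against the teammates' policy actions is as follows.

| age | 0–3 (in use) | 4 | 5 | 6–8 | 9 | 10 | 11 |
|---|---|---|---|---|---|---|---|
| $v$ | 0 | 0 | 2 | −4 | −1 | 2 | 0 |

We work in units of $v$, so coefficients lie in $[6\omega,12\omega]$. Let $q$ be the average (3) of $v$ over the buffer. Teammates' exploration biases the critic by at most $18\varepsilon$, and every action has weight at least $\varepsilon B_t/3$. By Azuma's inequality and $B_t/\log t\to\infty$, the event that $|Q-q|\le\omega$ at all times $t\ge T$ has probability tending to one as $T\to\infty$. We work on this event.

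End the warm-up at $T$ with twelve phases of length $\lfloor4B_T/13\rfloor$, followed by $\mathbf c_0$.

**One phase.** Let $B$ be the capacity at the start of phase $k$. Over twelve phases it changes by a factor $1+O(c)$. Assume that the previous twelve phase lengths $d_j$ are within $\delta B$ of $4B/13$, where $\delta$ is a small absolute constant and $c\ll\delta$. Consider the first $(4/13+3\delta)B$ episodes of phase $k$, up to the first switch.

- *Age 0.* At adoption, $q>0$, or $q=O(1/B)$ at the end of the warm-up. New data have payoff zero, and evicted data come from ages 8 and 9. The numerator of $q$ therefore does not decrease, so $q\ge-\omega$.
- *Ages 1–6.* The buffer contains $\Omega(B)$ episodes in which the action was in use with payoff zero. Hence $|q|=O(\varepsilon)\le\omega$.
- *Ages 7–10.* For unit phases and a buffer of length $13/4$, the integral of the table over the buffer starts at $-2$, decreases, and then increases to $-4$. It remains negative under the allowed perturbations, so $q<0$.
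- *Age 11.* After $y$ episodes of the phase, the oldest stored data have payoff $-4$. Therefore

$$q=\frac{2d_{k-1}-d_{k-2}-4(B-y-d_{k-1}-d_{k-2})}{B}+O(c).$$

Actions of ages 4–10 have observed advantage at most $4\omega$, so they trigger no switch. The action of age 11 cannot be adopted while $q\le3\omega$, and it is adopted once $q>15\omega$. The next joint action is thus $\mathbf c_{k+1}$, and

$$d_k=B-\tfrac32d_{k-1}-\tfrac34d_{k-2}+O(cB).$$

This length lies within the range considered.

**Stability.** Let $x_k=d_k/B-4/13$, with $B$ taken at the start of phase $k$. Then

$$x_k=-\tfrac32x_{k-1}-\tfrac34x_{k-2}+O(c).$$

Both characteristic roots have modulus $\sqrt3/2<1$, so the impulse response is absolutely summable. The initial values are $O(c)$, and hence $|x_k|=O(c)$ uniformly in $k$. For small $c$ this preserves the assumption on phase lengths, and the cycle continues forever. ∎

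### B.3 Proof of Theorem 5.3

**The game.** Multiply rewards by $D^2$, so that coefficients lie in $[1,2]$. Write $x\approx y$ for $|x-y|=O(1/D)$, with an absolute constant. Let $m=4D^2$, and choose $n$ with $1.1^{-(n-1)}\le\varepsilon D^{-6}$.

The nonterminal states form $\mathbb Z_{mn}$, and the actions are $0,\dots,m$. Every state has the following rewards.

| joint action | reward |
|---|---|
| $(\ell,\ell,\ell)$, called *level* $\ell$ | $\ell/4$ |
| nonconstant element of $\{\ell,\ell-1\}^3$ | $\ell/4$ |
| $(m,0,0)$ | $10$ |
| $(m,m,0)$ | $D$ |
| any other | $0$ |

Suppose that at state $s$ two agents play $\ell$ and one plays $\ell-1$. Then the game moves to the *target* $s-(\ell-1)n-1$ with probability $10/(\gamma D^2)$. Call such a joint action a *link*. All remaining probability goes to a terminal state of value zero. In the original units, levels $0$ and $m$ have values $0$ and $1$.

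By (5), with probability tending to one as the warm-up lengthens, the following description holds at all later times. Up to $O(\varepsilon D^2)+o(1)=O(1/D)$, each critic entry is the average (3) of the reward plus a bonus on links. The bonus is $10V/D^2$, where $V$ is the agent's *current* estimate of the target's value. It always lies in $[0,11]$.

**The schedule.** We prove by induction on time that play follows this schedule, with times $T_{j+1}\ge1.1T_j$.

- At $T_j$, state $j$ (modulo $mn$) reaches level $m$.
- During *window* $j$, the interval $[T_j,(1+20/D)T_j]$, every state whose current level has target $j$ descends one level. Each agent switches once there.
- State $j+1$ is then at level $0$. Agents 1, 2 and 3 adopt action $m$ there in that order, all during $[(1-16/D)T_{j+1},T_{j+1}]$.
- No other switch occurs.

The warm-up follows this schedule for two laps, with $T_{j+1}=\lceil1.1T_j\rceil$ and instantaneous changes of level, and ends at some $T_j$.

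The schedule has two consequences. First, a stay at a positive level multiplies time by at least $1.1^{n-1}$. Every action has weight at least $\varepsilon t/(m+1)$. So at the end of the stay, earlier data have share $O(D^{-4})$ in every entry and are negligible.

Second, during a stay, its target is at level $1$, at level $0$, or in transition toward level $m$. The target's estimated value is then at most $D+12$, so the bonus is $O(1/D)$.

**Descent.** Consider a state at level $\ell\ge1$ with target $j$. At $T_j$, the entries of $\ell$ and $\ell-1$ are $\approx\ell/4$, and links have share $\approx1$ in the latter. Every other entry is at most $(\ell+1)/4+O(1/D)$.

During the window, new data have share $O(1/D)$ in every entry except a newly adopted one. For actions $\ell$ and $\ell-1$, their rewards are $\ell/4$ or $(\ell-1)/4$. For other actions, their rewards are at most $\max\{(\ell+1)/4,10\}$. Hence, whatever the bonuses, and up to $O(1/D)$:

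- the entry of $\ell$ stays at $\ell/4$;
- the entry of $\ell-1$ stays at least $(\ell-1)/4$;
- all other entries stay at most $(\ell+1)/4$.

The only possible switch is therefore from $\ell$ to $\ell-1$.

At state $j$, action $m$ has weight at most $17T_j/D$ at time $T_j$, and it then receives reward $D^2$. By the end of the window, every agent estimates that state's value above $D^2/2$. An agent that had not yet switched would see a gap of at least $5-O(1/D)>2$. So all three agents switch within the window.

**A stay at level $\ell-1\ge1$.** The entry in use is at least $(\ell-1)/4-O(1/D)$. For every other action, earlier data average at most $(\ell+1)/4+O(1/D)$, whatever the bonuses. Its new data are worth at most $\ell/4+O(1/D)$. All gaps are thus at most $1/2+O(1/D)$, and no agent switches.

**Ascent from level $0$.** The same bound excludes switches to actions other than $m$ by agents still playing $0$. At the end of window $j$, every agent's entry for $m$ is $\approx0$.

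Agent 1's entry for $m$ then grows as $10(1-T_j/t)+O(1/D)$, while those of agents 2 and 3 stay $\approx0$. Entries for action $0$ are nonnegative, and they are $\approx0$ from time $1.05T_j$ until the first switch. So agent 1 switches at a time $t\in[1.1T_j,1.3T_j]$.

Action $m$ now pays agent 2 the reward $D$, while its entry in use is at most $10+O(1/D)$. It switches within $13t/D$ rounds. Action $m$ then pays agent 3 the reward $D^2$, while its entry in use is at most $D+O(1/D)$. It switches within a further $2t/D$ rounds. This gives the scheduled timing.

**Remaining at action $m$.** From an agent's adoption of $m$ until the end of the stay at level $m$, bonuses contribute $O(1/D)$ to each of its entries. Indeed, old links have share $O(1/D)$, and new links have bonus $O(1/D)$. We may therefore apply Lemma 4.2 with $\phi$ equal to the reward. Its proof does not use the bound $\phi\le1$.

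At adoption, the agent's excess is $O(1/D)$, or at most $1/2+O(1/D)$ for an adoption made in the warm-up. Action $m$ is a best response in reward at every subsequent joint action of the ascent and at level $m$. The reward also increases along the ascent. By Lemma 4.2 the excess does not increase, so the agent does not switch.

This completes the induction. Every nonterminal state visits levels $0$ and $m$ infinitely often. ∎
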